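\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}

\title{A factor width method with few blocks,\\ and semidefinite programming in time $n^{19/6+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized interior point method for semidefinite programs of order $n$ with $m$ constraints, whose steps are computed over a cone of factor width $k$. The method of Kirschner and de Klerk takes $O\big(\binom{n-1}{k-1}n^{3/2}\big)$ steps per digit of accuracy, on $\binom nk$ blocks of order $k$. Ours takes $O(\sqrt{n/k}\,\log n)$ steps per digit, and the orders of all blocks in a step add up to at most $k+m\log^4 n$. For $m=O(n)$ and $k\approx n^{2/3}$ the total cost is $n^{19/6+o(1)}$ arithmetic operations per digit. The best earlier bound we know for dense programs with $m=\Theta(n)$ is $n^{13/4+o(1)}$, due to Song and Zhang [arXiv:2612.33657, 2026].
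\end{abstract}

\section{Introduction}\label{sec:intro}

A semidefinite program (SDP) with an $n\times n$ variable and $m$ constraints can be solved in $O(\sqrt n)$ interior point iterations per digit of accuracy \cite{Renegar}. Each iteration, however, works with a cone of order $n$ and with all $mn^2$ entries of the data. One way to obtain smaller cones is to use matrices of \emph{factor width} $k$ \cite{Boman,AM}, and to make up for the loss by changing the basis repeatedly \cite{AH,LZ}. Roig-Solvas and Sznaier \cite{RS} turned this idea into a convergent algorithm for $k=2$. Kirschner and de Klerk \cite[Theorem 3]{KdK} treated every divisor $k\ge2$ of $n$. From a point near the central path with parameter $\eta_0$, their method reaches accuracy $\varepsilon$ in
\begin{equation}\label{eq:old}
O\left(\binom{n-1}{k-1}\,n^{3/2}\,\log\frac1{1-\sigma}\,\log\frac{n}{\varepsilon\eta_0}\right)
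\end{equation}
steps on $\binom nk$ blocks, where $\sigma$ is a step length parameter. They leave open whether such cones give a computational advantage, and they name a reduction of the number of blocks, as in \cite{ZSP}, as a possible route.

A separate line of work minimizes the number of arithmetic operations. For dense data and $m=\Theta(n)$, Jiang, Kathuria, Lee, Padmanabhan and Song \cite{JKLPS} need $n^{7/2+o(1)}$ operations, up to logarithmic factors in the accuracy. Song and Zhang constructed a barrier that needs only $\tilde O(\sqrt m)$ iterations \cite{SZa}, which helps when $m\ll n$. For $m=\Theta(n)$ they obtained $n^{13/4+o(1)}$ operations by sampling entries of the slack updates \cite{SZb}.

We improve \eqref{eq:old} in a way that also improves the latter bound. The number of steps per digit drops to $O(\sqrt{n/k}\log n)$, and $k$ need not divide $n$. More importantly, the total order of the blocks in a step drops from $k\binom nk$ to $k+m\log^4n$. One of our steps solves a small centering problem, whereas a step in \eqref{eq:old} is a line search, so we also bound the work inside a step. It takes $\tilde O(k^{3/2})$ first-order iterations, hence $\tilde O(k\sqrt n)$ such iterations per digit. For $m=O(n)$ and $k\approx n^{2/3}$ there are $\tilde O(n^{1/6})$ steps per digit, of amortized cost $n^{3+o(1)}$ each. The precise statement is Theorem~\ref{thm:main}.

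Our blocks are Gaussian compressions of the slack matrix. Such compressions were applied to SDPs by Bluhm and Stilck Fran\c{c}a \cite{BF}. With a trace correction they were used by Needell, Swartworth and Woodruff \cite{NSW} to test positive semidefiniteness, and by Swartworth and Woodruff \cite{SW} to estimate eigenvalues up to an error proportional to the Frobenius norm. That error is too large for us, because a step may enlarge an eigenvalue of the slack by a factor of order $k$. We show that blocks of order $k$ nevertheless preserve the logarithmic barrier on steps of this size.

\subsection{The problem and the model of computation}

For $A_0,\dots,A_m\in\Sy^n$ put $\A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $S(y)=A_0-\A^*(y)$. We consider the pair
\begin{equation}\label{eq:sdp}
\min\{\langle A_0,X\rangle:\A(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:S(y)\succeq0\}.
\end{equation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants, $\tilde O$ hides powers of $\log n$, and $n$ exceeds a sufficiently large absolute constant.

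\begin{assumption}\label{ass}
The matrices $A_1,\dots,A_m$ are linearly independent. We are given $\eta_0>0$ and a feasible $X_0\succ0$ at which $\eta_0\langle A_0,X\rangle-\log\det X$, restricted to $\A(X)=b$, has Newton decrement at most $1/9$.
\end{assumption}

The starting point in \cite[Theorem 3]{KdK} has this property, by the proof of \cite[Lemma 7]{KdK}.

We count exact operations on real numbers and random samples at unit cost. We charge $r^{\omega+o(1)}$ operations for a spectral decomposition of order $r$, as in \cite{JKLPS}, and $\tilde O(1)$ evaluations for solving a monotone scalar equation. Rounding errors are not analysed. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. This function is symmetric and convex. We use the same bounds as \cite[Fact 2.1]{SZb}, which come from \cite{OpenAI,Uz}:
\begin{equation}\label{eq:omega}
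\omega=\omega(1,1,1)\le 9/4,\qquad \omega(2,1,2/3)=3,\qquad \omega(2,1,1)\le 25/8 .
\end{equation}
They enter only the operation count.

\subsection*{Outline of the paper}
The rest of this section and Section~\ref{sec:ipm} describe the cone and the algorithm. Section~\ref{sec:barrier} shows that Gaussian blocks preserve the barrier, and Section~\ref{sec:relation} deduces that each step makes progress. Section~\ref{sec:complexity} counts steps and operations. Section~\ref{sec:discussion} gives a consequence for memory use and discusses limitations.

\subsection{Factor width with respect to a frame}

The cone $\mathrm{FW}_N(k)$ consists of the sums of positive semidefinite $N\times N$ matrices that are each supported on a $k\times k$ principal submatrix. Let $2\le k\le n$. After decreasing $k$ by less than a factor two, we may assume that it is a power of two. Let $N$ be the least multiple of $k$ with $N\ge m\log^4n$. Put $B=N/k$ and $\avg_j=\frac1B\sum_{j=1}^B$.

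A \emph{frame} is an $n\times N$ matrix $W$ with independent standard normal entries. We write $W=\sqrt k\,[G_1,\dots,G_B]$ with $G_j\in\R^{n\times k}$. For $\Y=(Y_1,\dots,Y_B)\in(\Sy^k)^B$ define
\[
\Psi_W(\Y)=\avg_j G_jY_jG_j^T .
\]
The image of $(\Sy^k_+)^B$ is a subcone of $W\,\mathrm{FW}_N(k)\,W^T$. It uses one family of disjoint supports, which is a single colour class in the language of \cite[Section 3]{KdK}. Cones of this shape, with the $G_j$ found by column generation, appear in \cite{ADH}. On the dual side we use the traceless compressions
\begin{equation}\label{eq:M}
M_j(E)=G_j^TEG_j-\tfrac1k\tr(G_j^TEG_j)\,I\qquad(E\in\Sy^n).
\end{equation}

\section{The central path and the algorithm}\label{sec:ipm}

We follow the dual central path. Let
\[
f_\eta(y)=-\eta b^Ty-\log\det S(y),\qquad \nabla f_\eta(y)=\A(S(y)^{-1})-\eta b .
\]
Let $\|h\|_y=\|S(y)^{-1/2}\A^*(h)S(y)^{-1/2}\|_F$ be the local norm and $\Delta(f_\eta,y)$ the Newton decrement. If $\A(X)=b$, then $\nabla f_\eta(y)=\A(S(y)^{-1}-\eta X)$, and so
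\begin{equation}\label{eq:pd}
\Delta(f_\eta,y)\le\|I-\eta S(y)^{1/2}XS(y)^{1/2}\|_F .
\end{equation}
The decrement in Assumption~\ref{ass} equals $\min_y\|I-\eta_0X_0^{1/2}S(y)X_0^{1/2}\|_F$. By \eqref{eq:pd}, the solution of this least squares problem has $S(y)\succ0$ and $\Delta(f_{\eta_0},y)\le1/9$. In particular both programs are strictly feasible, and $f_\eta$ has a unique minimizer $y_\eta$ for each $\eta>0$. From \eqref{eq:pd} and the standard theory \cite[Section 2.2]{Renegar},
\begin{equation}\label{eq:dec}
\Delta(f_\eta,y)\le\|y-y_\eta\|_{y_\eta},\qquad \|y-y_\eta\|_{y_\eta}\le2\Delta(f_\eta,y)\ \text{ if }\Delta(f_\eta,y)\le1/9 .
\end{equation}

Our iterates are far from the path in the sense of the decrement, so we need another measure of proximity. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $S(y)^{-1}S(y')$, let
\[
d(y,y')=\sum_i(\lambda_i+\lambda_i^{-1}-2).
\]
This is symmetric in $y$ and $y'$. For $y'=y_\eta$ we have $\A(S(y')^{-1})=\eta b$, which gives
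\begin{equation}\label{eq:gap}
f_\eta(y)-f_\eta(y_\eta)=\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\ \le\ d(y,y_\eta)=\nabla f_\eta(y)^T(y-y_\eta).
\end{equation}
If $\|y''-y\|_y\le n^{-2}$, then $S(y'')$ lies between $(1\pm n^{-2})S(y)$. Hence, for every $y'$,
\begin{equation}\label{eq:pert}
d(y'',y')\le(1+2n^{-2})\,d(y,y')+4/n .
\end{equation}
An estimate of the following kind is also central in \cite[Lemma 4.2]{SZb}.

\begin{lemma}\label{lem:path}
For $0<\eta<\eta'$ we have $d(y_\eta,y_{\eta'})\le n(\eta'-\eta)^2/(\eta\eta')$.
\end{lemma}
\begin{proof}
Let $a=b^T(y_{\eta'}-y_\eta)$. The optimality conditions give $\sum_i\lambda_i=n-\eta a$ and $\sum_i\lambda_i^{-1}=n+\eta'a$. Thus $d(y_\eta,y_{\eta'})=(\eta'-\eta)a$. The product of the two sums is at least $n^2$, so $a\le n(\eta'-\eta)/(\eta\eta')$.
\end{proof}

\subsection{A path-following method with random blocks}

Fix $\delta=10^{-3}$ and $\theta=1-\delta$, and let $K$ be a sufficiently large absolute constant. We call $T\in\R^{n\times n}$ a \emph{$\beta$-scaling at $y$} if the spectrum of $T^TS(y)T$ lies in $[e^{-\beta},e^\beta]$. For invertible $T$, let $(z_i,u_i)$ be orthonormal eigenpairs of $T^TS(y)T$ and put
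\[
\mathtt{Rescale}(T,y,\beta)=T\Big(I+\sum_{|\log z_i|>\beta}(z_i^{-1/2}-1)u_iu_i^T\Big).
\]
This is a $\beta$-scaling at $y$. Correcting only the outlying eigenvalues follows \cite{JKLPS}.

A step takes a point $y$, a parameter $\eta$, a $\delta$-scaling $T$ at $y$ and a frame $W$. Put
\[
g=-\nabla f_\eta(y),\qquad E(h)=-T^T\A^*(h)T,\qquad M_j(h)=M_j(E(h)).
\]
Let $\M(h)=(M_j(h))_j$ and $|\M(h)|^2=\avg_j\|M_j(h)\|_F^2$.

\paragraph{Factor width step.} Let $\kappa=k/K$ and $\nu=\delta/(K\log k)$. For $h\in\R^m$ and $Y_j\succ0$ with $\tr Y_j=k$, define
\begin{equation}\label{eq:L}
\mathcal L(h,\Y)=-\theta^4g^Th+\frac{\nu}{2k}|\M(h)|^2+\avg_j\Big(\log\det Y_j-\langle Y_j,M_j(h)\rangle-\nu\tr(Y_j\log Y_j)\Big).
\end{equation}
Let $(\tilde h,\tilde\Y)$ be its saddle point. The step computes $\hat h$ with $|\M(\hat h-\tilde h)|\le n^{-4}$ by the method of Lemma~\ref{lem:solver}, and returns $y+\theta^4\hat h$.

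The terms with $\nu$ only serve to speed up that computation. Without them, $h$ is the multiplier of the centering problem
\[
\min\Big\{-\avg_j\log\det Y_j\ :\ \A\big(T\,\Psi_W(\Y-\Y_0)\,T^T\big)=\theta^4g,\ \ \tr Y_j=k\Big\},\qquad \Y_0=(I,\dots,I).
\]
Its objective is the product barrier of \cite{KdK} on our $B$ blocks. We also use the step with smaller powers of two in place of $k$. Then $B$, $\kappa$ and $\nu$ change accordingly, while $N$ stays fixed.

\paragraph{Width two step.} Let $w_1,\dots,w_N$ be the columns of $W$, and define $\tilde H\in\Sy^m$ by
\[
h^T\tilde Hh=\frac2N\sum_{a=1}^{N/2}\big(w_{2a-1}^TE(h)w_{2a}\big)^2 .
\]
With $h=\tilde H^{-1}g$, the step returns $y+h/\big(4+4\sqrt{g^Th}\big)$.

Apart from $g$, both steps need only the diagonal $k\times k$ blocks of the matrices $W^TT^TA_iTW$.

\subsection*{Main method}

A \emph{phase} doubles $\eta$ in $J=\lceil\sqrt{2Kn/k}\rceil$ equal increments. These increments take the place of a predictor. Each is followed by a call of the corrector, which makes $q=O(\log n)$ steps. All calls in a phase use the same $q$ frames, so that the block data can be updated cheaply.

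To keep later calls independent of the frames, we round the output of each call to a randomly shifted grid, a device known from \cite{Saks}. Let $\bar y_0$ be the starting point of the phase, let $H_0=\nabla^2f_\eta(\bar y_0)$, and let $\zeta$ be uniform in $[0,1)^m$. In the coordinates $n^5H_0^{1/2}(y-\bar y_0)$, the map $\mathtt{Round}$ returns a nearest point of $\zeta+\mathbb Z^m$.

Finally, let $2^{v(\ell)}$ be the largest power of two dividing $\ell$. Let $s(\ell)$ be the sum of the binary digits of $\ell$, and let $\beta_0=\delta/(2\log_2(2J))$. If an operation in a phase is undefined, for instance because a slack is not positive definite, the phase is restarted.

\begin{algorithm}[ht]
\caption{Path following with random blocks}\label{alg:main}
\begin{algorithmic}
\Require $\varepsilon>0$, $k$, and $X_0,\eta_0$ as in Assumption~\ref{ass}
\State $\eta\gets\eta_0$; find $\bar y_0$ with $\Delta(f_\eta,\bar y_0)\le n^{-2}/2$ by least squares and Newton's method
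\While{$\eta<2n/\varepsilon$}
\State draw independent frames $W^{(1)},\dots,W^{(q)}$ and a shift $\zeta$; \ $T_0\gets S(\bar y_0)^{-1/2}$
\For{$\ell=1,\dots,J$}
\State $\bar y_\ell\gets\mathtt{Round}\big(\mathtt{Corrector}(\bar y_{\ell-1},T_{\ell-1},(1+\ell/J)\eta)\big)$
\State $T_\ell\gets\mathtt{Rescale}\big(T_{\ell-2^{v(\ell)}},\bar y_\ell,s(\ell)\beta_0\big)$
\EndFor
\If{$\Delta(f_{2\eta},\bar y_J)\le n^{-2}/2$} \ $\bar y_0\gets\bar y_J$; \ $\eta\gets2\eta$ \EndIf
\EndWhile
\State \Return $y=\bar y_0$ and the matrix $X$ in \eqref{eq:X}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine $\mathtt{Corrector}(y,\bar T,\eta)$}\label{alg:corr}
\begin{algorithmic}
\State The $i$th step below uses the frame $W^{(i)}$ and $T=\mathtt{Rescale}(\bar T,y,\delta)$ for the current $y$.
\State $k'\gets k$
\While{$k'\ge K\log n$}
\State update $y$ by a factor width step of width $k'$; \ $k'\gets k'/2$
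\EndWhile
\State update $y$ by $\lceil K\log n\rceil$ width two steps
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\subsection*{Termination criterion}

At the end, let $S=S(y)$, let $h$ be the Newton step of $f_\eta$ at $y$, and put
\begin{equation}\label{eq:X}
X=\eta^{-1}\big(S^{-1}+S^{-1}\A^*(h)S^{-1}\big).
\end{equation}
The Newton equation says that $\A(X)=b$. Since $\|h\|_y<1$, we have $X\succ0$ and $\langle X,S\rangle\le2n/\eta\le\varepsilon$. The output is therefore always correct, and randomness affects only the running time.

\section{Barrier functionals under compression}\label{sec:barrier}

For a symmetric matrix $E$ of any order, let
\[
\phi(E)=\tr E-\log\det(I+E),\qquad \rho(E)=\sum_{|\lambda_i(E)|\le1}\lambda_i(E)^2+\sum_{|\lambda_i(E)|>1}\big(2|\lambda_i(E)|-1\big),
\]
with $\phi(E)=\infty$ unless $I+E\succ0$. Both functions are convex and nonnegative, and they vanish at $0$. Scalar inequalities give
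\begin{equation}\label{eq:rho}
\rho(E)\le8\phi(E),\qquad \rho(sE)\le s^2\rho(E)\ \ (s\ge1),\qquad \|E\|_F\le2\max\{1,\rho(E)\},
\end{equation}
and convexity then gives $\rho(E\pm E')\le2\rho(E)+2\rho(E')$. If $\|E\|\le1/2$, then $|\phi(E)-\frac12\|E\|_F^2|\le\|E\|\,\|E\|_F^2$.

Ostrowski's theorem \cite[Theorem 4.5.9]{HJ} states that, for invertible $P$, the $i$th eigenvalue of $P^TEP$ is that of $E$ times a factor between the extreme eigenvalues of $P^TP$. Therefore
\begin{equation}\label{eq:ostr}
\phi((1-\beta)E)\le\phi(Q^{1/2}EQ^{1/2})\le\phi(E/(1-\beta))\quad\text{if }(1-\beta)I\preceq Q\preceq(1-\beta)^{-1}I .
\end{equation}
For traceless $M\in\Sy^k$ define
\begin{equation}\label{eq:psi}
\psi(M)=\min_{t\in\R}\phi(M+tI)=\max\{\log\det Y-\langle Y,M\rangle:Y\succ0,\ \tr Y=k\}.
\end{equation}
The equality is Lagrange duality. It shows that $\psi$ is $k$-Lipschitz in the spectral norm.

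In this section and the next, $\kappa=k/K$ and $R=50/\delta$.

\begin{definition}
A traceless $M\in\Sy^k$ is a \emph{$\beta$-witness} for $E\in\Sy^n$ if
\begin{enumerate}
\item[(a)] $\psi(M)\ge\min\{\phi((1-\beta)E),R\kappa\}-\beta\kappa$, and
\item[(b)] for each $s\in[\beta,1]$, $M$ has at least as many eigenvalues $\ge s-\beta$ as $E$ has eigenvalues $\ge s$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:one}
Let $\kappa\ge1$ and fix $E$ with $\rho(E)\le R\kappa$. With probability at least $1-5e^{-ck}$, the matrix $M=M_1(E)$ is a $\delta/3$-witness for $E$ and satisfies
\begin{equation}\label{eq:upper}
\phi(M)\le\phi(E/\theta)+\delta\kappa .
\end{equation}
The constant $c$ does not depend on $K$.
\end{lemma}

\begin{proof}
Write $G=G_1$. Let $\gamma>0$ be a small constant, to be fixed at the end. The constants $C$ in this proof depend on neither $\gamma$ nor $K$.

\emph{Splitting the spectrum.} The intervals $(\alpha,\alpha/\gamma]$ for $\alpha=\gamma^2,\gamma^3,\dots,\gamma^{\lceil1/\gamma\rceil+1}$ are disjoint subsets of $(0,1]$. For one of these $\alpha$, the eigenvalues of $E$ with modulus in the interval have squares summing to at most $\gamma R\kappa$. Write $E=U\Lambda U^T+E_0$, where $U$ has $r$ orthonormal columns and the diagonal matrix $\Lambda$ holds the eigenvalues of modulus greater than $\alpha$. Take $K$ so large that $R\kappa\le\alpha^4k$ for every candidate $\alpha$. Then
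\begin{equation}\label{eq:split}
\|E_0\|\le\alpha,\qquad\|E_0\|_F^2\le R\kappa,\qquad r\le\alpha^2k,\qquad\alpha\|\Lambda\|_*\le2\gamma R\kappa .
\end{equation}
For the last bound, note that $\alpha|\lambda|\le\lambda^2$ on the chosen interval. Above it, $\alpha|\lambda|$ is at most $\gamma$ times the contribution of $\lambda$ to $\rho(E)$.

\emph{Three Gaussian estimates.} Let $\Gamma=G^TU$ and $P=M_1(E_0)$. We claim that, with the stated probability,
\begin{equation}\label{eq:three}
\|\Gamma^T\Gamma-I\|\le C\alpha,\qquad\|P\|\le C\alpha,\qquad\big|\,\|P\|_F^2-\|E_0\|_F^2\big|\le C\alpha R\kappa .
\end{equation}
The standard facts used here can be found in \cite{Ver}. The singular values of $\Gamma$ lie in $[1-2\alpha,1+2\alpha]$ with probability at least $1-2e^{-\alpha^2k/2}$, which gives the first estimate. Bernstein's inequality on a $1/4$-net of the unit sphere of $\R^k$ gives
\[
\big\|G^TE_0G-\tfrac1k(\tr E_0)I\big\|\le C\big(\|E_0\|_F/\sqrt k+\|E_0\|\big)\le C\alpha
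\]
with probability at least $1-2e^{-k}$. This implies the second.

For the third we use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}. For a locally Lipschitz function $\Phi$ of independent $N(0,1/k)$ variables, it gives $\|\Phi-\Ex\Phi\|_{L^k}\le C\,\big\|\,|\nabla\Phi|\,\big\|_{L^k}$. The function $\|E_0G\|$ is $\alpha$-Lipschitz, and its mean is at most $C\alpha$ by Chevet's inequality. So its $L^k$ norm is at most $C\alpha$. The function $\Phi(G)=\|P\|_F$ satisfies $|\nabla\Phi|\le2\|E_0G\|$, and hence $\|\Phi-\Ex\Phi\|_{L^k}\le C\alpha$. Thus $\operatorname{Var}\Phi\le C\alpha^2$, and $|\Phi-\Ex\Phi|\le C\alpha$ with probability at least $1-e^{-k}$. Adding up the variances of the entries of $P$ gives $\Ex\Phi^2=(k-1)(k+2)k^{-2}\|E_0\|_F^2$. Since $1/k\le\alpha$ and $R\kappa\ge1$, the third estimate follows.

\emph{Eigenvalues.} We have $M=\Gamma\Lambda\Gamma^T+P-t_0I$ with $t_0=\tr(\Lambda\Gamma^T\Gamma)/k$. By \eqref{eq:split}, $|t_0|\le\alpha$ and $kt_0^2\le\alpha R\kappa$. So $\|P-t_0I\|\le C_0\alpha$ for an absolute constant $C_0$. By the theorems of Ostrowski and Weyl, the eigenvalues $\ge s>\alpha$ of $E$ give as many eigenvalues $\ge(1-C\alpha)s-C_0\alpha$ of $M$. This proves (b) for small $\gamma$.

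Moreover, at least $k-r\ge k/2$ eigenvalues of $M$ have modulus at most $C_0\alpha$. Therefore
\begin{equation}\label{eq:bigt}
\phi(M+tI)\ge k\alpha^2/16\ge R\kappa\qquad\text{if }|t|\ge(C_0+1)\alpha .
\end{equation}

\emph{The barrier.} Let $|t|\le(C_0+1)\alpha$. Put $P_t=P+(t-t_0)I$ and $Q=\Gamma^T(I+P_t)^{-1}\Gamma$, so that $\|Q-I\|\le C\alpha$. The identity $\det(I+M+tI)=\det(I+P_t)\det(I+\Lambda Q)$ gives
\[
\phi(M+tI)=\phi(P_t)+\phi(Q^{1/2}\Lambda Q^{1/2})+\tr\big(\Lambda(\Gamma^T\Gamma-Q)\big),
\]
and the two sides are infinite together. The last term has modulus at most $C\alpha\|\Lambda\|_*\le C\gamma R\kappa$. Since $\|P_t\|_F^2=\|P\|_F^2+k(t-t_0)^2$, the estimates \eqref{eq:three} give
\[
\phi(P_t)\ge\phi(E_0)-C\alpha R\kappa,\qquad \phi(P_0)\le\phi(E_0)+C\alpha R\kappa .
\]
Apply \eqref{eq:ostr} with $\beta=\delta/3$ to the middle term, and use $\phi(sE)=\phi(sE_0)+\phi(s\Lambda)$. For small $\gamma$ we obtain
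\[
\phi(M+tI)\ge\phi((1-\delta/3)E)-C\gamma R\kappa,\qquad\phi(M)\le\phi(E/\theta)+C\gamma R\kappa .
\]
Choose $\gamma$ so that also $C\gamma R\le\delta/3$. Together with \eqref{eq:bigt}, this proves (a) and \eqref{eq:upper}.
\end{proof}

The step $\tilde h$ depends on the frame, so we need witnesses for all directions at once. The failure probability $e^{-ck}$ of a single block is the reason why about $m/k$ blocks are enough.

\begin{lemma}\label{lem:all}
Let $K\log n\le k\le n$, and fix a subspace $V\subseteq\Sy^n$ of dimension $m$. With probability at least $1-n^{-12}$ the following holds. All $j$ satisfy $\|G_j\|^2\le2n$. For every $E\in V$ with $\rho(E)\le R\kappa$, at least $\theta B$ of the matrices $M_j(E)$ are $\delta$-witnesses for $E$.
\end{lemma}

\begin{proof}
The first claim is a tail bound for the $\chi^2$ variable $k\|G_j\|_F^2$. By \eqref{eq:rho}, the set of $E$ in question has an $n^{-3}$-net in the Frobenius norm with at most $(3n^4)^m$ points. At one net point, the probability that Lemma~\ref{lem:one} fails for more than $\delta B$ blocks is at most $2^B(5e^{-ck})^{\delta B}\le e^{-c\delta N/2}$. Since $N\ge m\log^4n$, a union bound covers the net.

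Let $E'$ be a net point within $n^{-3}$ of $E$, and let $M_j(E')$ be a $\delta/3$-witness for $E'$. We have $\|M_j(E)-M_j(E')\|\le2n^{-2}$. This gives (b) for $E$, and also $\psi(M_j(E))\ge\psi(M_j(E'))-2/n$. With $\theta'=1-\delta/3$, convexity gives
\[
\phi(\theta E)\le\phi(\theta'^2E)\le\theta'\phi(\theta'E')+\tfrac\delta3\,\phi\big(3\theta'^2(E-E')/\delta\big)\le\phi(\theta'E')+1/n .
\]
These two bounds give (a).
\end{proof}

\section{Relating the compressed and the original problem}\label{sec:relation}

A small value of $f_\eta(y)-f_\eta(y_\eta)$ does not make $d(y,y_\eta)$ small, because a large $\lambda_i$ enters \eqref{eq:gap} only through its logarithm. We control the large $\lambda_i$ through the block variables $\tilde Y_j$.

\begin{lemma}\label{lem:step}
Let $K\log n\le k\le n$ and $d(y,y_\eta)\le\kappa$. Let $T$ be a $\delta$-scaling at $y$, and let $W$ be independent of $(y,T)$. With probability at least $1-n^{-11}$, the map $\M$ is injective, $|\M(\tilde h)|\le n^2$, and every $\hat h$ with $|\M(\hat h-\tilde h)|\le n^{-4}$ satisfies
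\[
S(y+\theta^4\hat h)\succ0,\qquad d(y+\theta^4\hat h,y_\eta)\le\kappa/2 .
\]
\end{lemma}

\begin{proof}
Let $Z=T^TS(y)T$ and
\[
F(h)=f_\eta(y+h)-f_\eta(y)=-g^Th+\phi(Z^{-1/2}E(h)Z^{-1/2}).
\]
By \eqref{eq:ostr},
\begin{equation}\label{eq:F}
\phi(\theta E(h))\le F(h)+g^Th\le\phi(E(h)/\theta).
\end{equation}
Put $h^*=y_\eta-y$ and $h^\circ=\theta^2h^*$. By \eqref{eq:gap}, $0\le g^Th^*\le\kappa$ and $-\kappa\le F(h^*)\le0$. Hence $\phi(\theta E(h^*))\le\kappa$ and $\rho(E(h^\circ))\le8\kappa$.

We work on the event that Lemma~\ref{lem:all} holds for $V=E(\R^m)$ and that \eqref{eq:upper} holds for $E(h^\circ)$ in every block. Since $k\ge K\log n$, this event has probability at least $1-n^{-11}$. On it,
\begin{equation}\label{eq:comp}
\phi(M_j(h^\circ))\le F(h^*)+g^Th^*+\delta\kappa\le2\kappa\qquad\text{for all }j .
\end{equation}

\emph{Step 1: the saddle point is bounded.} Let $\psi_\nu(M)$ be the maximum in \eqref{eq:psi} after subtracting $\nu\tr(Y\log Y)$ from the objective. As $0\le\tr(Y\log Y)\le k\log k$, we have $\max\{0,\psi-\delta\kappa\}\le\psi_\nu\le\psi$. If $\phi(\theta E(h))\le2\kappa/\delta$, then $\rho(E(h))\le20\kappa/\delta$ by \eqref{eq:rho}, and Lemma~\ref{lem:all} gives
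\begin{equation}\label{eq:low}
\avg_j\psi_\nu(M_j(h))\ge\theta\phi(\theta E(h))-2\delta\kappa .
\end{equation}
Scale any $h\ne0$ so that $\phi(\theta E(h))=\kappa$. Then $\|E(h)\|_F\le20\kappa$, while \eqref{eq:low} and $\psi(M)\le k\|M\|$ give $k|\M(h)|\ge\kappa/2$. Thus
\begin{equation}\label{eq:inj}
\|E(h)\|_F\le40k\,|\M(h)|\qquad\text{for all }h.
\end{equation}
So $\M$ is injective, and $\mathcal L$ has a unique saddle point.

The function $\tilde F=\max_\Y\mathcal L(\cdot,\Y)$ is convex with $\tilde F(0)=0$, so $\tilde F\le0$ on the segment from $0$ to $\tilde h$. Suppose that some $h$ on this segment has $\phi(\theta E(h))=2\kappa/\delta$. From $F(\theta^2h)\ge-\kappa$ and \eqref{eq:F} we get
\begin{equation}\label{eq:gh}
\theta^2g^Th\le\phi(\theta E(h))+\kappa .
\end{equation}
With \eqref{eq:low} this gives $\tilde F(h)\ge(\theta-\theta^2)2\kappa/\delta-\kappa-2\delta\kappa>0$, a contradiction. By continuity, $\phi(\theta E(\tilde h))<2\kappa/\delta$. Hence $\rho(E(\tilde h))\le20\kappa/\delta$ and $|\M(\tilde h)|\le2n\|E(\tilde h)\|_F\le n^2$. Inequality \eqref{eq:gh} holds for every $h$, so $\tilde F(\tilde h)\le0$ also gives
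\begin{equation}\label{eq:avgpsi}
\avg_j\psi_\nu(M_j(\tilde h))\le\theta^4g^T\tilde h\le3\kappa/\delta .
\end{equation}

\emph{Step 2: comparing values.} By \eqref{eq:low}, the inequality $\theta\phi(\theta E)\ge\phi(\theta^3E)$ and \eqref{eq:F},
\[
\tilde F(\tilde h)\ge F(\theta^4\tilde h)-2\delta\kappa .
\]
For an upper bound, define $D_j=\phi\big(\tilde Y_j^{1/2}(I+M_j(h^\circ))\tilde Y_j^{1/2}-I\big)\ge0$. Since $\tr\tilde Y_j=k$ and $\tr M_j(h^\circ)=0$,
\[
\log\det\tilde Y_j-\langle\tilde Y_j,M_j(h^\circ)\rangle=\phi(M_j(h^\circ))-D_j .
\]
By \eqref{eq:comp} and \eqref{eq:rho}, $|\M(h^\circ)|\le32\kappa$. So the quadratic term of $\mathcal L$ at $h^\circ$ is at most $\delta\kappa$, and
\[
\tilde F(\tilde h)\le\mathcal L(h^\circ,\tilde\Y)\le F(h^*)+(1-\theta^6)g^Th^*+2\delta\kappa-\avg_jD_j .
\]
With $y^+=y+\theta^4\tilde h$, the two bounds give
\begin{equation}\label{eq:key}
f_\eta(y^+)-f_\eta(y_\eta)+\avg_jD_j\le10\delta\kappa .
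\end{equation}

\emph{Step 3: the block variables.} Optimality of $\tilde Y_j$ means that $\tilde Y_j^{-1}=t_jI+M_j(\tilde h)+\nu\log\tilde Y_j$ for some $t_j\in\R$. Substituting this into $\psi_\nu$, and taking traces, yields
\[
\psi_\nu(M_j(\tilde h))=\phi(\tilde Y_j^{-1}-I)-\nu\log\det\tilde Y_j,\qquad kt_j=\tr\tilde Y_j^{-1}-\nu\log\det\tilde Y_j .
\]
Both terms in the first expression are nonnegative, as $\det\tilde Y_j\le1$. By \eqref{eq:avgpsi}, both are at most $12\kappa/\delta$ for at least $3B/4$ indices $j$. For such $j$, Jensen's inequality shows that $a=\tr\tilde Y_j^{-1}/k$ satisfies $a-1-\log a\le12/(\delta K)$. So $t_j\le1+\delta/2$ if $K$ is large. Also $\nu\log\tilde Y_j\preceq(\delta/K)I$. Therefore
\begin{equation}\label{eq:Y}
\tilde Y_j^{-1}\preceq(1+\delta)I+M_j(\tilde h)\qquad\text{for at least $3B/4$ indices }j .
\end{equation}

\emph{Step 4: the large eigenvalues.} Let $\lambda_i$ be the eigenvalues of $S(y^+)^{-1}S(y_\eta)$, and let $\pi(\lambda)$ count those that are at least $\lambda$. Define $\pi_j$ in the same way for the eigenvalues $\mu_{ji}$ of $\tilde Y_j(I+M_j(h^\circ))$.

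Fix $\lambda\ge8$. On a subspace of dimension $\pi(\lambda)$ we have $Z+E(h^*)\succeq\lambda(Z+\theta^4E(\tilde h))$ as quadratic forms. So $E'=E(h^*/\lambda-\theta^4\tilde h)$ has at least $\pi(\lambda)$ eigenvalues $\ge\theta(1-1/\lambda)$. Moreover $\rho(E')\le16\kappa+40\kappa/\delta\le R\kappa$. For at least $B/2$ indices $j$, the matrix $M_j(E')$ is a $\delta$-witness for $E'$ and \eqref{eq:Y} holds. For these $j$ we have $M_j(E')\succeq(1-2\delta-1/\lambda)I$ on a subspace of dimension $\pi(\lambda)$. On that subspace,
\[
I+M_j(h^\circ)\succeq\theta^2\big(I+M_j(h^*)\big)\succeq\theta^2\lambda\big((1-2\delta)I+\theta^4M_j(\tilde h)\big)\succeq\theta^6\lambda\,\tilde Y_j^{-1},
\]
where we used $1-2\delta\ge\theta^4(1+\delta)$. Hence $\pi(\lambda)\le2\avg_j\pi_j(\lambda/2)$ for all $\lambda\ge8$. Integrating, and using $\mu-1-\log\mu\ge2\mu/5$ for $\mu\ge4$, we get
\[
\sum_{\lambda_i\ge8}\lambda_i=8\pi(8)+\int_8^\infty\pi(\lambda)\,d\lambda\le4\avg_j\sum_{\mu_{ji}\ge4}\mu_{ji}\le10\avg_jD_j .
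\]
For $\lambda\le8$ we have $\lambda+\lambda^{-1}-2\le16(\lambda^{-1}-1+\log\lambda)$. Thus \eqref{eq:gap} and \eqref{eq:key} give
\[
d(y^+,y_\eta)\le160\delta\kappa=0.16\kappa .
\]

Finally, $\theta E(\tilde h)\succ-I$ implies $T^TS(y^+)T\succeq(\theta-\theta^3)I\succeq\delta I$. By \eqref{eq:inj}, $\|\hat h-\tilde h\|_{y^+}\le40kn^{-4}/\delta\le n^{-2}$. Now \eqref{eq:pert} completes the proof.
\end{proof}

\subsection{Finishing the centering}

\begin{lemma}\label{lem:two}
Let $T$ be a $\delta$-scaling at $y$, and let $W$ be independent of $(y,T)$. With probability at least $1-n^{-11}$, a width two step decreases $f_\eta$ by at least $c\min\{1,f_\eta(y)-f_\eta(y_\eta)\}$. The constant $c$ does not depend on $K$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_m$ be an orthonormal basis of $E(\R^m)$. The vectors $x_a=(w_{2a-1}^TE_iw_{2a})_{i=1}^m$ are independent and isotropic, and their coordinates have uniformly subexponential tails. So $\|x_a\|^2\le Cm\log^2n$ outside an event of probability $n^{-30}$. Replacing $x_a$ by $0$ on that event changes $\Ex x_ax_a^T$ by $O(mn^{-15})$. Since $N\ge m\log^4n$, the matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} shows that, with the stated probability, $h^T\tilde Hh$ lies between $(1\pm0.1)\|E(h)\|_F^2$ for all $h$. Then $\tilde H$ is within a factor $2$ of $\nabla^2f_\eta(y)$.

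Let $h=\tilde H^{-1}g$, $a=\sqrt{g^Th}$ and $t=1/(4+4a)$. Then $\|th\|_y\le\sqrt2\,ta\le1/2$, so $f_\eta$ decreases by at least
\[
ta^2-2t^2a^2\ge a^2/(8+8a).
\]
We have $a^2\ge\Delta(f_\eta,y)^2/2$. Also $f_\eta(y)-f_\eta(y_\eta)\le\Delta(f_\eta,y)^2$ whenever $\Delta(f_\eta,y)\le0.68$ \cite[Section 9.6.3]{BV}. The claim follows.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection*{Solving the factor width problem}

We solve \eqref{eq:L} with the variance-reduced mirror-prox scheme of Alacaoglu and Malitsky \cite{AlM}; see also \cite{CJST}. The estimator samples coefficients in a basis of orthogonal matrices, as in \cite{Gross}, which keeps its error small in the spectral norm. We include the convergence proof in the form we need.

\begin{lemma}\label{lem:solver}
Let $\M$ be injective and $|\M(\tilde h)|\le n^2$. With probability at least $1-n^{-11}$, a point $\hat h$ with $|\M(\hat h-\tilde h)|\le n^{-4}$ is found in $\lceil k^{3/2}\log^3n\rceil$ iterations, each of expected cost $\tilde O(mN+Nk^{\omega-1+o(1)})$. Given the block data, the setup takes two matrix products with dimensions $Nk,m,m$ and $\tilde O(m^3+mNk)$ further operations.
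\end{lemma}

\begin{proof}
\emph{Normalization.} Equip $(\R^{k\times k})^B$ with the inner product $\avg_j\tr(P_j^TP'_j)$. Let $H$ be the Gram matrix of $\M$, so that $\mathsf M=\M H^{-1/2}$ is an isometry. Substitute $h=kH^{-1/2}u$ and $Y_j=kP_j$. For $z=(u,P)$ with $P_j\succ0$ and $\tr P_j=1$, put
\begin{gather*}
\chi(z)=\tfrac12\|u\|^2+\avg_j\tr(P_j\log P_j),\qquad \mathsf Kz=(-\mathsf M^*P,\ \mathsf Mu),\\
\varphi(z)=-\frac{\theta^4}{k}g^TH^{-1/2}u-\frac1{k^2}\avg_j\log\det P_j+\frac\nu k\chi(z).
\end{gather*}
The operator $\mathsf K$ is skew, so the saddle point $z^*$ of $\mathcal L/k^2$ satisfies
\begin{equation}\label{eq:vi}
\langle\mathsf Kz,z-z^*\rangle+\varphi(z)-\varphi(z^*)\ge0\qquad\text{for all }z .
\end{equation}
We use the mutually dual norms given by $[z]^2=\|u\|^2+\avg_j\|P_j\|_*^2$ and $[z]_\circ^2=\|u\|^2+\avg_j\|P_j\|^2$. By the quantum Pinsker inequality, the Bregman divergence $D$ of $\chi$ satisfies $D(z,z')\ge\frac12[z-z']^2$.

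\emph{The estimator.} Index the coordinates of $\R^k$ by $x\in\mathbb F_2^{\log_2k}$. The $k^2$ signed permutation matrices $e_x\mapsto(-1)^{a\cdot x}e_{x+a'}$ are pairwise orthogonal in the trace inner product. Multiply them by $\sqrt{B/k}$ and place each in one block. This gives an orthonormal basis $(O_i)$ of $(\R^{k\times k})^B$ with $\avg_j\|(O_i)_j\|^2=1/k$. Changing to or from this basis costs $O(Nk\log k)$ operations by Walsh--Hadamard transforms.

Compute the vectors $r_i=\mathsf M^*O_i$ and put $p_i=\max\{\|r_i\|^2,1/k\}$. Then $p_i\le1$ and $\sum_ip_i\le m+N$. With independent Bernoulli variables $\xi_i$ of mean $p_i$, let $\tilde{\mathsf M}u=\sum_i(\xi_i/p_i)(r_i^Tu)O_i$. This estimator is unbiased, and
\[
\Ex\|(\tilde{\mathsf M}-\mathsf M)^*P\|^2\le\sum_i\frac{\|r_i\|^2}{p_i}\langle O_i,P\rangle^2\le\avg_j\|P_j\|_*^2 .
\]
Independent centred $k\times k$ matrices satisfy $\Ex\|\sum_iX_i\|^2\le C\log k\sum_i\Ex\|X_i\|^2$, by symmetrization and the bound for Rademacher series in \cite[Chapter 4]{Tropp}. Applying this in each block gives
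\[
\Ex\avg_j\|((\tilde{\mathsf M}-\mathsf M)u)_j\|^2\le C\log k\sum_i\frac{(r_i^Tu)^2}{p_ik}\le C\log k\,\|u\|^2 .
\]
Define $\tilde{\mathsf K}$ by replacing $\mathsf M$ with $\tilde{\mathsf M}$ in $\mathsf K$ and symmetrizing the output blocks. Then $\Ex\tilde{\mathsf K}=\mathsf K$ and $\Ex[\tilde{\mathsf K}z]_\circ^2\le L^2[z]^2$, with $1\le L^2=O(\log k)$.

\emph{The iteration.} Let $p=1/k$, $\tau=\sqrt p/L$ and $\gamma=\tau\nu/k\le p$. Start from $z_0=w_0=(0,\Y_0/k)$. Put $\bar D(z)=(1-p)D(z,z_t)+pD(z,w_t)$, draw a fresh $\tilde{\mathsf K}$, and compute
\begin{align*}
z'&=\operatorname{argmin}_z\ \tau\langle\mathsf Kw_t,z\rangle+\tau\varphi(z)+\bar D(z),\qquad e=\tilde{\mathsf K}(z'-w_t),\\
z_{t+1}&=\operatorname{argmin}_z\ \tau\langle\mathsf Kw_t+e,z\rangle+\tau\varphi(z)+\bar D(z).
\end{align*}
Let $w_{t+1}=z_{t+1}$ with probability $p$, and $w_{t+1}=w_t$ otherwise.

Each objective is $(1+\gamma)\chi$ plus a convex function. Its value at any $z$ therefore exceeds its minimum by at least $(1+\gamma)D(z,\text{minimizer})$. Use this at $z_{t+1}$ for the first problem and at $z^*$ for the second, and add the two inequalities:
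\begin{align*}
\bar D(z^*)-(1+\gamma)D(z^*,z_{t+1})\ \ge\ &\tau\big(\langle\mathsf Kw_t+e,z'-z^*\rangle+\varphi(z')-\varphi(z^*)\big)\\
&+\tau\langle e,z_{t+1}-z'\rangle+D(z_{t+1},z')+\bar D(z').
\end{align*}
The first line on the right has nonnegative expectation by \eqref{eq:vi}. The second is at least $-\frac{\tau^2}2[e]_\circ^2+\frac p2[z'-w_t]^2$, which also has nonnegative expectation. So $a_t=\Ex D(z^*,z_t)$ and $b_t=\Ex D(z^*,w_t)$ satisfy
\[
(1+\gamma)a_{t+1}\le(1-p)a_t+pb_t,\qquad b_{t+1}=pa_{t+1}+(1-p)b_t .
\]
Induction gives $a_t\le(1-\gamma/4)^ta_0$ and $b_t\le(1+\frac\gamma{2p})(1-\gamma/4)^ta_0$. Here $a_0\le n^4$ and $1/\gamma=O(k^{3/2}\log^{3/2}k)$. Markov's inequality now gives the claimed accuracy for $\hat h=kH^{-1/2}u_t$.

\emph{The cost.} Applying $\tilde{\mathsf K}$ costs $\tilde O(mN+Nk)$ in expectation. Recomputing $\mathsf Kw_t$ costs $O(mNk)$ and is needed with probability $1/k$. The minimizations are explicit in $u$. In each block they minimize a linear function plus a spectral function, subject to $\tr P_j=1$. This takes one spectral decomposition, followed by monotone scalar equations for the eigenvalues and the multiplier.
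\end{proof}

\subsection*{Reusing the frames}

We compare the algorithm with an ideal run that does not depend on the frames. A comparison with an ideal run is also used, with rejection sampling in place of rounding, in \cite[Section 6]{SZb}.

\begin{lemma}\label{lem:phase}
With probability at least $1-n^{-6}$, a phase passes its final test and has the following properties.
\begin{enumerate}
\item[(a)] In every step of the corrector, $T-\bar T$ has rank $O(k)$.
\item[(b)] For every $\ell$, the matrix $T_\ell-T_{\ell-2^{v(\ell)}}$ has rank $O(4^{v(\ell)}k\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y^{(\ell)}=y_{(1+\ell/J)\eta}$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:grid}
d(y^{(\ell)},y^{(\ell')})\le\min\{(\ell-\ell')^2k/(2K),\ n/2\}.
\end{equation}
By \eqref{eq:dec}, $\|\bar y_0-y^{(0)}\|_{y^{(0)}}\le n^{-2}$. Thus the eigenvalues of $S(\bar y_0)^{-1}S(y^{(\ell)})$ lie in $[1/n,n]$, and the local norms at $\bar y_0$ and $y^{(\ell)}$ differ by at most a factor $n$.

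Put $\hat y_0=\bar y_0$ and $\hat y_\ell=\mathtt{Round}(y^{(\ell)})$ for $\ell\ge1$. Let $\hat T_\ell$ be the scalings that Algorithm~\ref{alg:main} would compute from these points. All of these depend on $\zeta$ but not on the frames. As $m\le n^2$, we have $\|\hat y_\ell-y^{(\ell)}\|_{y^{(\ell)}}\le n^{-3}$ for $\ell\ge1$. By \eqref{eq:pert} and \eqref{eq:grid}, $d(\hat y_{\ell-1},y^{(\ell)})\le k/K$.

Fix $\ell$, and run the $\ell$th call of the corrector from $(\hat y_{\ell-1},\hat T_{\ell-1})$. The input of its $i$th step is independent of $W^{(i)}$. So Lemmas~\ref{lem:step}, \ref{lem:two} and \ref{lem:solver} apply to all its steps, except with probability $2qn^{-11}$. The factor width steps maintain $d(y,y^{(\ell)})\le k'/K$, and they end with $d(y,y^{(\ell)})\le\log n$. For large $K$, the width two steps then bring the function value within $n^{-30}$ of its minimum. By \eqref{eq:gap} and \eqref{eq:rho}, the output has local distance at most $3n^{-15}$ from $y^{(\ell)}$. Its distance in grid coordinates is at most $3n^{-9}$.

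The output therefore rounds to $\hat y_\ell$, unless $y^{(\ell)}$ lies within $3n^{-9}$ of the boundary of a grid cell. The latter has probability at most $6mn^{-9}$ over $\zeta$. A union bound over $\ell$ leaves a total failure probability below $n^{-6}$. Outside the failure event, induction on $\ell$ shows that the actual run has $\bar y_\ell=\hat y_\ell$ and $T_\ell=\hat T_\ell$. It passes the test by \eqref{eq:dec}.

It remains to bound the ranks. Let $T$ be a $\beta$-scaling at $y$. By Ostrowski's theorem, the rank of $\mathtt{Rescale}(T,y',\beta+\beta')-T$ is at most the number of eigenvalues $\lambda$ of $S(y)^{-1}S(y')$ with $|\log\lambda|>\beta'$. Since $\lambda+\lambda^{-1}-2\ge\log^2\lambda$, this number is at most $d(y,y')/\beta'^2$. We have $s(\ell-2^{v(\ell)})=s(\ell)-1$, so (b) follows from \eqref{eq:grid} and \eqref{eq:pert} with $\beta'=\beta_0$.

For (a), note that $\bar T$ is a $\delta/2$-scaling at $\bar y_{\ell-1}$. Both $\bar y_{\ell-1}$ and the current point $y$ have function value within $k$ of the minimum. By \eqref{eq:gap}, each of their slacks has $O(k)$ eigenvalues relative to $S(y^{(\ell)})$ with $|\log\lambda|>\delta/4$. By the min-max principle, $S(\bar y_{\ell-1})^{-1}S(y)$ has $O(k)$ eigenvalues with $|\log\lambda|>\delta/2$.
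\end{proof}

\subsection*{Updating the block data}

\begin{lemma}\label{lem:update}
Let $m=O(n)$, and let $T'-T$ be given in factored form with rank $r\le n$. From the matrices $W^TT^TA_iTW$, $i=1,\dots,m$, the corresponding matrices for $T'$ can be computed in
\[
n^{3+o(1)}\max\{1,r/n^{2/3}\}^{3/8}
\]
operations.
\end{lemma}

\begin{proof}
We have $N=\tilde O(n)$, and we may assume that $r=n^x$ with $2/3\le x\le1$. Write $T'W=TW+UV$ with $U\in\R^{n\times r}$ and $V\in\R^{r\times N}$. The $i$th matrix changes by
\[
V^T(A_iU)^TT'W+(TW)^T(A_iU)V .
\]
We treat all $i$ together. First form the $A_iU$, then multiply by $TW$ and $T'W$, and then by $V$. These products have exponents $\omega(2,1,x)$, $\omega(1+x,1,1)$ and $\omega(2,x,1)$. The point $(1+x,1,1)$ is a convex combination of $(2,x,1)$ and $(x,2,1)$. Convexity and \eqref{eq:omega} therefore give
\begin{equation}\label{eq:conv}
\omega(1+x,1,1)\le\omega(2,1,x)\le3+\tfrac38\big(x-\tfrac23\big).
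\end{equation}
Rounding $x$ up to a fine fixed grid shows that the $o(1)$ is uniform in $x$.
\end{proof}

\subsection*{All steps combined}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $2\le k\le n$, and let $0<\varepsilon\le n/\eta_0$. Algorithm~\ref{alg:main} returns feasible solutions $X$ and $y$ of \eqref{eq:sdp} with $\langle A_0,X\rangle-b^Ty\le\varepsilon$.
\begin{enumerate}
\item[(i)] The expected number of steps is
\[
O\left(\sqrt{\frac nk}\;\log n\;\log\frac{2n}{\varepsilon\eta_0}\right).
\]
Each step uses blocks of order at most $k$, whose orders add up to at most $k+m\log^4n$. In addition, the algorithm forms an expected number of $O\big(\log\frac{2n}{\varepsilon\eta_0}+\log\log n\big)$ ordinary Newton systems.
\item[(ii)] If $m=O(n)$ and $k=\Theta(n^{2/3})$, the expected total number of arithmetic operations is
\[
n^{19/6+o(1)}\log\frac{2n}{\varepsilon\eta_0}.
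\]
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness was shown after \eqref{eq:X}. By quadratic convergence, the initialization needs $O(\log\log n)$ Newton systems. The algorithm then needs $\lceil\log_2(2n/(\varepsilon\eta_0))\rceil$ successful phases. By Lemma~\ref{lem:phase}, each takes fewer than two attempts in expectation. An attempt makes at most $Jq=O(\sqrt{n/k}\log n)$ steps and forms at most two Newton systems. This proves (i).

For (ii) we bound the expected cost of an attempt. Here $J=O(n^{1/6})$. For each $T_\ell$ and each frame we store the matrices of Lemma~\ref{lem:update}. Those for $T_0$, and the Newton systems, cost $n^{\omega(2,1,1)+o(1)}\le n^{25/8+o(1)}$ operations.

Suppose that the conclusions of Lemma~\ref{lem:phase} hold. At most $J/2^v$ indices $\ell$ have $v(\ell)=v$. So the data for all the other $T_\ell$ cost
\[
n^{3+o(1)}\sum_{v\ge0}\frac J{2^v}\,(4^v)^{3/8}=n^{19/6+o(1)} .
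\]
Now consider one step. Computing $S(y)$, $g$ and $T$ costs $O(n^3)$. The block data cost $n^{3+o(1)}$, by Lemma~\ref{lem:phase}(a) and Lemma~\ref{lem:update}. A width two step then costs $\tilde O(n^3)$. In a factor width step, the setup of Lemma~\ref{lem:solver} costs $n^{3+o(1)}$, because $\omega(5/3,1,1)\le3$ by \eqref{eq:conv}. There are $\tilde O(k^{3/2})=\tilde O(n)$ iterations, each of expected cost $\tilde O(n^2)$. The $Jq$ steps thus cost $n^{19/6+o(1)}$ together, and the roundings cost less.

If the conclusions of Lemma~\ref{lem:phase} fail, only the ranks of the updates are affected. The extra cost is then $O(n^4)$, and it is incurred with probability at most $n^{-6}$.
\end{proof}

If no starting point is at hand, one may use the embedding of \cite[Section 9]{JKLPS} for programs with a bounded primal feasible set. It has an explicit nearly central point, and it adds only a constant number of rows, columns and constraints. As there, the original equations are then satisfied up to the chosen accuracy.

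\section{Discussion and open questions}\label{sec:discussion}

\subsection*{Memory and passes over the data}

Suppose that the matrices $A_i$ do not fit into memory and are read one at a time. Song, Ye and Zhang \cite{SYZ} need $\tilde O(\sqrt n)$ passes per digit with $\tilde O(m^2+n^2)$ words of memory. The small size of our blocks allows fewer passes when $m\ll n$.

\begin{corollary}
Let $m\le n$ and $\|y-y_\eta\|_{y_\eta}\le n^{-2}$. With probability at least $1-n^{-6}$, a point with the same property for $2\eta$ can be found with $O(\sqrt{n/k}\log n)$ passes and $\tilde O(n^2+mk(m+k))$ words. In particular, $\tilde O(m^{1/4}+m/\sqrt n)$ passes suffice with $\tilde O(n^2)$ words.
\end{corollary}

\begin{proof}
Run the $J$ calls of the corrector without rounding. In each step use a fresh frame and $T=S(y)^{-1/2}$. The analysis of a call in Lemma~\ref{lem:phase} applies unchanged. One pass forms $S(y)$, and a second forms $g$ and the $mNk$ entries of the block data. For the last claim take $k=\Theta(\min\{n/\sqrt m,\ n^2/m^2\})$.
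\end{proof}

\subsection*{The number of blocks}

For $m\le n$, a Gaussian frame needs at least $m$ columns for its cone to meet the feasible set in general. Take the constraints $X_{11}=1$ and $X_{1i}=0$ for $2\le i\le m$, which $X=I$ satisfies. The first $m$ entries of $\Psi_W(\Y)e_1$ lie in the span of $N$ Gaussian vectors in $\R^m$. If $N<m$, this span almost surely misses $e_1$. In this sense our total order $k+m\log^4n$ is optimal up to the logarithmic factor.

\subsection*{Limitations}

Theorem~\ref{thm:main} is an asymptotic statement about a randomized algorithm, whereas the method of \cite{KdK} is deterministic. The constant $K$ from Lemma~\ref{lem:one} is very large, and part (ii) relies on fast matrix multiplication. We make no claim about practical performance.

For $m=\Theta(n)$, the exponent $19/6$ balances two costs per digit. Reading the data once per step costs about $\sqrt{n/k}\,n^3$, and solving the factor width problems costs about $n^{5/2}k$. The solver of Lemma~\ref{lem:solver} reads its input about $\sqrt k$ times. We do not know whether this factor can be removed.

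\end{document}
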